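\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Uball}{{\mathbb B}}
\newcommand{\Usfer}{{\mathbb S}}
\newcommand{\Sol}{{\mathcal S}ol}
\newcommand{\bd}{{\rm bd}\,}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Dini}{\underline D}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\exc}[2]{{\rm exc}(#1,#2)}
\newcommand{\Tang}[2]{{\rm T}(#1;#2)}

\title[On the limits of tangential approximation by prederivatives]
{On the limits of tangential approximation by prederivatives: a sharp
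threshold for set-inclusive constraint systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $F:\R^n\rightrightarrows\R^m$ be Lipschitz and metrically increasing with
respect to a closed, convex and pointed cone $C$. Uderzo proved that each outer
prederivative of $F$ yields an inner approximation of the contingent cone to
$\{x:\ F(x)\subseteq C\}$. We ask when this approximation can be trivial at
every boundary point, whichever prederivative is chosen. In terms of the ratio
between the increase rate and the Lipschitz modulus of $F$, in Euclidean norms,
the threshold is exactly $1/\sqrt2$. From this value on, a suitable
prederivative detects a tangent direction at each point with a nonzero
Fr\'echet normal. Any smaller ratio allows failure on the whole boundary, for
all $n,m\ge2$ and every such $C$ with nonempty interior. It also allows failure
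at almost every boundary point of a half-space. For convex-valued mappings with
ratio above $7/10$, a boundary on which the failure is total is nowhere of
class $C^1$.
\end{abstract}

\maketitle

\begin{flushright}
{\small ``Je me d\'etourne avec effroi et horreur de cette plaie lamentable
\dots'',\\
C. Hermite, letter to T. J. Stieltjes, 1893.}
\end{flushright}

\section{Introduction}

Two services are expected from a regularity condition on a constraint system.
The directions computed from a first-order model of the constraints should be
tangent to the feasible region, and there should be enough of them to say
something about that region. For smooth systems, Lyusternik's theorem provides
both at once. For nonsmooth or set-valued data many models are available, and
it is a separate question whether any of them is informative.

This paper studies the question for the set-inclusive generalized equation
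$$
  \hbox{find $x\in\R^n$ such that } F(x)\subseteq C, \leqno({\rm IGE})
$$
where $F:\R^n\rightrightarrows\R^m$ and $C$ is a closed, convex and pointed
cone. Its solution set is denoted by $\Sol$. Uderzo
\cite[Theorem 3.3]{Uder18b} proved that, if $F$ is metrically $C$-increasing
around $\bar x\in\Sol$ and has two semicontinuity properties, both implied by
Lipschitz continuity, then every outer prederivative $H$ of $F$ at $\bar x$
satisfies
\begin{equation}\label{eq:inner}
  H^{+1}(C):=\{v:\ H(v)\subseteq C\}\subseteq\Tang{\Sol}{\bar x},
\end{equation}
where ${\rm T}$ is the contingent cone. The optimality conditions of
\cite{Uder18b} rest on this inclusion. The tangential analysis was later
pursued for concave mappings \cite{Uder19} and for parameterized inclusions
\cite{Uder20}.

A poor choice of $H$ may leave the left side of \eqref{eq:inner} empty
\cite[Example 3.4]{Uder18b}. Our concern is with points where no good choice
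exists. Let us call $\bar x$ {\it blind} if $H^{+1}(C)\subseteq\{0\}$ for every
outer prederivative $H$ of $F$ at $\bar x$.

\begin{example}[Blind points on a straight boundary]\label{ex:intro}
Let $C=\R^3_+$, $w(x)=x_1+2x_2\sin\log|x_2|$, with $w(x_1,0)=x_1$, and
$$
  F(x)=\{(x_2,\ 1+x_2+w(x),\ 1+x_2-w(x))\}.
$$
Near the origin, $\Sol$ is the half-plane $x_2\ge0$. The change of variables
$x\mapsto(w(x),x_2)$ is bi-Lipschitz, and raising $x_2$ with $w$ fixed raises
all three components. So $F$ is Lipschitz and metrically $C$-increasing. At
$(x_1,0)$, the inclusion $H(v)\subseteq C$ forces all components to have
nonnegative lower Dini derivatives in the direction $v$. This means
$v_2\ge0$, $v_1-v_2\ge0$ and $-v_1-v_2\ge0$, that is $v=0$.
\end{example}

Here $F$ increases slowly in comparison with its Lipschitz modulus. One may
hope that a better {\it increase ratio} $\rho$, the quotient of these two
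quantities, rules the phenomenon out. At boundary points of $\Sol$ this ratio
lies in $(0,1]$. We show that the critical value is $1/\sqrt2$.

\begin{itemize}
\item If $\rho\ge1/\sqrt2$, no point with a nonzero Fr\'echet normal is blind.
Such points are dense in $\bd\Sol$. The optimal angle of the cone detected at
them is found as well (Theorem \ref{thm:above}, Example \ref{ex:angle}).

\item If $\kappa<1/\sqrt2$, $n,m\ge2$ and $\inte C\ne\varnothing$, there is a
Lipschitz mapping with compact convex values such that {\it every} boundary
point of $\Sol$ is blind and has $\rho>\kappa$ (Theorem \ref{thm:main}). The
failure persists for prederivatives localized at the point where $F(\bar x)$
touches $\bd C$. With ``almost every'' in place of ``every'', $\Sol$ can be a
half-space (Theorem \ref{thm:flat}).

\item For convex-valued mappings with $\rho>7/10$, each $C^1$ piece of the
boundary contains a point which is not blind (Theorem \ref{thm:smooth}). Thus
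the threshold for total failure cannot be approached with smooth feasible
regions.
\end{itemize}

Lipschitz functions without derivatives on prescribed small sets have been
studied extensively, often by Baire category; see
\cite{AlbMar16,DymMal20,DymMal25,MalPre19}. We borrow the category method, but
two features are different here. The exceptional set is a level set of one of
the unknown functions, and all the functions must keep a common rate of
increase. The level curve is therefore built together with the functions. For
this we use the corrugations of Nash and Kuiper \cite{Kuip55,Nash54}, with the
profile employed in \cite{CoDeSz12}.

Section \ref{Sect2} identifies the best outer prederivative and converts
finite families of functions into set-inclusions. Section \ref{Sect3} contains
the positive results and Section \ref{Sect4} the constructions. Section
\ref{Sect5} draws the consequences for optimality conditions.

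\section{Analysis tools}\label{Sect2}

Norms are Euclidean, $\ball xr$ is a closed ball, and $\Uball$, $\Usfer$ are
the unit ball and sphere. We write
$\exc AD=\sup_{a\in A}{\rm dist}(a,D)$, $C^\ominus$ for the negative dual cone,
and
$$
  \Dini f(x;v)=\liminf_{t\downarrow0}\frac{f(x+tv)-f(x)}t.
$$
The mapping $F$ always has nonempty closed values, and
$F_C(x)={\rm cl}\,(F(x)+C)$. Lipschitz continuity refers to the Hausdorff
distance, and ${\rm lip}(F;\bar x)$ is the infimum of the Lipschitz constants
of $F$ on neighbourhoods of $\bar x$. If $F$ is $L$-Lipschitz, so is $F_C$.
``Smooth'' means $C^\infty$.

\subsection{The increase ratio}

\begin{definition}[Metric $C$-increase, \cite{Uder18a,Uder18b}]
$F$ is {\it metrically $C$-increasing} around $\bar x$ if there are $\alpha>1$
and $\delta>0$ such that, for all $x\in\ball{\bar x}\delta$ and
$r\in(0,\delta)$, some $z\in\ball xr$ satisfies
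\begin{equation}\label{eq:incr}
  F(z)+\alpha r\Uball\subseteq F_C(x)+r\Uball.
\end{equation}
The supremum of such $\alpha$ is denoted by ${\rm inc}_C(F;\bar x)$.
\end{definition}

If $F$ is also Lipschitz near $\bar x$, its {\it increase ratio} is
$$
  \rho(F;\bar x)=\frac{{\rm inc}_C(F;\bar x)-1}{{\rm lip}(F;\bar x)}
  \in(0,+\infty].
$$
Any statement about $\rho(F;\bar x)$ is understood to include these two
properties of $F$. The first lemma cancels the ball on the right side of
\eqref{eq:incr}, without any convexity.

\begin{lemma}\label{lem:cancel}
Let $0<\kappa<\rho(F;\bar x)$. There is $L\in(0,{\rm lip}(F;\bar x)+1]$ such
that $F$ is $L$-Lipschitz near $\bar x$ and, for all $x$ near $\bar x$ and all
$r>0$ below a fixed bound, some $z=z(x,r)\in\ball xr$ satisfies
\begin{equation}\label{eq:cancel}
  F_C(z)+\kappa Lr\Uball\subseteq F_C(x).
\end{equation}
\end{lemma}

\begin{proof}
Take $L$ so slightly above ${\rm lip}(F;\bar x)$ that \eqref{eq:incr} is
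available with $\alpha=1+\kappa L$. Its right side is closed and stable under
addition of $C$, so $F(z)$ may be replaced by $F_C(z)$. Starting from $x$, make
$k$ successive steps of radius $r/k$. By induction on the steps, the endpoint
$z_k\in\ball xr$ satisfies
$$
  F_C(z_k)+(r/k+\kappa Lr)\Uball\subseteq F_C(x)+(r/k)\Uball.
$$
Since $F_C$ is Lipschitz with closed values, any cluster point of $(z_k)$
satisfies \eqref{eq:cancel}.
\end{proof}

\begin{remark}\label{rem:balls}
Let $\Xi(x)\subseteq\Uball$ be the set of cluster points of $(z(x,r)-x)/r$ as
$r\downarrow0$. By \eqref{eq:cancel} and Lipschitz continuity,
\begin{equation}\label{eq:balls}
  F_C(w)\subseteq F_C(x),\quad\forall w\in\ball{z(x,r)}{\kappa r}.
\end{equation}
This has two consequences.

(i) If $x\in\Sol$, these balls lie in $\Sol$. Hence
$\ball\xi\kappa\subseteq\Tang\Sol x$ for all $\xi\in\Xi(x)$, and $\rho\le1$ at
boundary points of $\Sol$.

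(ii) For every $v\in\R^n$,
$$
  \limsup_{r\downarrow0}\frac{\exc{F(x+rv)}{F_C(x)}}r
  \le L\max_{\xi\in\Xi(x)}(|v-\xi|-\kappa)^+.
$$
\end{remark}

\subsection{The best outer prederivative}

A positively homogeneous $H:\R^n\rightrightarrows\R^m$ is an {\it outer
prederivative} of $F$ at $\bar x$ \cite{Ioff81,Uder18b} if, for each
$\epsilon>0$,
\begin{equation}\label{eq:preder}
  F(x)\subseteq F(\bar x)+H(x-\bar x)+\epsilon|x-\bar x|\Uball
  \quad\hbox{for all $x$ near $\bar x$}.
\end{equation}
It is a {\it fan} if it has convex values and
$H(v+w)\subseteq H(v)+H(w)$. Given $\bar y\in F(\bar x)$, we call $H$ a
{\it localized} outer prederivative at $(\bar x,\bar y)$ if \eqref{eq:preder}
holds with $F(x)\cap W$ on the left, for a neighbourhood $W$ of $\bar y$ which
may depend on $\epsilon$. This weaker notion is Pang's pseudo outer
differentiability \cite[Definition 4.6]{Pang11}. Define the cone
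$$
  K(F;\bar x)=\{v:\ \exc{F(\bar x+tv)}{F_C(\bar x)}=o(t)
  \hbox{ as } t\downarrow0\}.
$$

\begin{proposition}\label{pro:best}
Let $F$ be $L$-Lipschitz near $\bar x$, with $L>0$. Then $K(F;\bar x)$ is
closed and contains $H^{+1}(C)$ for every outer prederivative $H$ at $\bar x$.
Conversely, each nonempty closed cone $Q\subseteq K(F;\bar x)$ equals
$H^{+1}(C)$ for a Lipschitz outer prederivative $H$, which is a fan if $Q$ is
convex. In particular, $\bar x$ is blind if and only if $K(F;\bar x)=\{0\}$.
\end{proposition}

\begin{proof}
The inclusion $H^{+1}(C)\subseteq K(F;\bar x)$ follows from \eqref{eq:preder}.
On bounded sets and for small $t$, the functions
$v\mapsto\exc{F(\bar x+tv)}{F_C(\bar x)}/t$ are $L$-Lipschitz. So
$K(F;\bar x)$ is closed, and they tend to zero uniformly on
$K(F;\bar x)\cap\Usfer$. Put $H(w)=C+L\,{\rm dist}(w,Q)\Uball$. If $v$ is a
point of $Q$ nearest to $w$, then $|v|\le2|w|$ and
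$$
  F(\bar x+w)\subseteq F(\bar x+v)+L|w-v|\Uball
  \subseteq F(\bar x)+H(w)+o(|w|)\Uball.
$$
Since $0\notin\inte C$, one has $H^{+1}(C)=Q$. If $Q$ is convex, the distance
from $Q$ is sublinear, so $H$ is a fan.
\end{proof}

\subsection{From finite families of functions to set-inclusions}

Continuous functions $f_0,\dots,f_N$ are said to {\it increase jointly at rate
$\kappa$} on an open set $A$ if each ball $\ball xr\subseteq A$ contains a
point $z$ with $f_j(z)\ge f_j(x)+\kappa r$ for all $j$.

\begin{remark}\label{rem:joint}
(i) This property passes to uniform limits, since balls are compact.

(ii) It holds whenever
\begin{equation}\label{eq:point}
  \forall x\in A\ \ \exists u\in\Usfer:\quad\min_j\Dini f_j(x;u)>\kappa.
\end{equation}
Indeed, there is a largest $s\in[0,r]$ for which some $z\in\ball xs$ satisfies
$f_j(z)\ge f_j(x)+\kappa s$ for all $j$. If $s<r$, a short step from $z$
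contradicts maximality.
\end{remark}

\begin{remark}[Folding functions]\label{rem:fold}
For each $\epsilon\in(0,1)$ there are $M\in\N$ and a smooth $1$-periodic
$\Theta:\R\to[0,1]$ with $-\epsilon\le\Theta'\le1$ and $\Theta'=1$ on
$[0,2/M]$: a short rise is followed by a slow descent. For any $a\in\R$, one
has $\Theta'=1$ near at least one of the points $a+l/M$, $l=1,\dots,M$.
\end{remark}

\begin{proposition}[Realization]\label{pro:real}
Let $m\ge2$, $\inte C\ne\varnothing$ and $0<\kappa'<\kappa$. Suppose that:

(i) $f_0,\dots,f_N:\R^n\to\R$ are $1$-Lipschitz and $f_0$ is bounded;

(ii) they increase jointly at rate $\kappa$ on an open set containing
$Z=f_0^{-1}(0)$.

\noindent Then there are a Lipschitz mapping $F$ with compact convex values and
a point $\bar y$ such that $\Sol=\{f_0\ge0\}$ and, for every $p\in Z$:

(a) $\rho(F;p)>\kappa'$ and $F(p)\cap\bd C=\{\bar y\}$;

(b) if $H$ is a localized outer prederivative of $F$ at $(p,\bar y)$ and
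$H(v)\subseteq C$, then $\Dini f_j(p;v)\ge0$ for all $j$.
\end{proposition}

\begin{proof}
The values of $F$ will be balls flattened slightly at many places. Let
$R=1+\sup|f_0|$. Take $y_0\in C$ at distance $2R$ from $\bd C$ and a nearest
point $\bar y\in\bd C$. Put $\bar u=(\bar y-y_0)/2R$ and $a=\bar y-R\bar u$.
Then $\bar u\in C^\ominus$ and $\langle\bar u,\bar y\rangle=0$, while
$\ball aR$ lies in $C$ and meets $\bd C$ only at $\bar y$.

Choose $\epsilon>0$ with $(\kappa-\epsilon)/(1+2\epsilon)>\kappa'$ and
$\epsilon<1$, and take $\Theta,M$ from Remark \ref{rem:fold}. Let
$\tau=(k,j,l)$ range over $\N\times\{0,\dots,N\}\times\{1,\dots,M\}$. Since $C$
is pointed, $C^\ominus$ has nonempty interior. As $m\ge2$, there are distinct
unit vectors $u_\tau\in C^\ominus\setminus\{\bar u\}$ tending to $\bar u$ as
$k\to\infty$. Take smooth $\psi_\tau:\Usfer\to[0,1]$ with
$\psi_\tau(u_\tau)=1$ and pairwise disjoint supports which omit $\bar u$.
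Extend them to $\R^m$ by positive homogeneity.

Fix $\lambda_\tau>0$ with $\sum\lambda_\tau=1$. At $u\in\Usfer$, the Hessian of
the norm is the identity on $u^\perp$, and both it and the Hessian of
$\psi_\tau$ annihilate $u$. So there are $\delta_k\downarrow0$ such that
$\lambda_\tau|\cdot|-t\psi_\tau$ is convex for $0\le t\le\delta_k$. Define
\begin{align*}
  g_\tau(x)&=\delta_k\,\Theta\Big(\frac{f_j(x)-f_0(x)}{\delta_k}+\frac lM\Big),\\
  h(x,u)&=\langle a,u\rangle+(R-f_0(x))|u|-\sum_\tau g_\tau(x)\psi_\tau(u).
\end{align*}
As $R-f_0\ge1$, the function $h(x,\cdot)$ is finite and sublinear. Let $F(x)$
be the compact convex set having it as support function. Then
$F(x)\subseteq\ball a{R-f_0(x)}$ and $h(x,\bar u)=-f_0(x)$. This gives
$\Sol=\{f_0\ge0\}$, and $F(p)\cap\bd C=\{\bar y\}$ for $p\in Z$.

For $u\in\Usfer$, the mean value theorem yields
$$
  h(x,u)-h(z,u)=(1-s)(f_0(z)-f_0(x))+s(f_j(z)-f_j(x))
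$$
for some $j$ and some $s\in[-\epsilon,1]$. Hence $F$ is
$(1+2\epsilon)$-Lipschitz. If $z\in\ball xr$ is given by (ii), both increments
lie in $[\kappa r,r]$, so $F(z)+(\kappa-\epsilon)r\Uball\subseteq F(x)$. This
gives \eqref{eq:incr} with $\alpha=1+\kappa-\epsilon$ and proves (a).

For (b), fix $j$ and $\eta>0$, and let $W$ be the neighbourhood of $\bar y$
corresponding to the tolerance $\eta$. Given $k$, choose $l$ so that
$g_\tau-(f_j-f_0)$ is constant near $p$, where $\tau=(k,j,l)$. Let $y_t$
maximize $\langle u_\tau,\cdot\rangle$ on $F(p+tv)$, and put
$R_t=R-f_0(p+tv)$. From $|y_t-a|\le R_t$ and
$\langle u_\tau,y_t-a\rangle\ge R_t-\delta_k$ one gets
$|y_t-a-R_tu_\tau|^2\le2R_t\delta_k$. So, for a fixed large $k$ and all small
$t$, we have $y_t\in W$ and therefore $y_t\in F(p)+C+\eta t|v|\Uball$. As
$u_\tau\in C^\ominus$,
$$
  f_j(p)-f_j(p+tv)=h(p+tv,u_\tau)-h(p,u_\tau)\le\eta t|v|.
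$$
Since $\eta$ is arbitrary, (b) follows.
\end{proof}

\section{Tangential approximation for large ratios}\label{Sect3}

A unit vector $\nu$ will be called an {\it inner normal} at $\bar x\in\Sol$ if
$\langle\nu,v\rangle\ge0$ for all $v\in\Tang\Sol{\bar x}$, that is, if $-\nu$
is a Fr\'echet normal. When $\Sol$ is closed, points with an inner normal are
dense in its boundary, since they include all projections of exterior points.

\begin{theorem}[Directions detected above the threshold]\label{thm:above}
Let $\bar x\in\Sol$ and $\theta\in(0,\pi/4]$. Suppose that:

(i) $\rho(F;\bar x)\ge\cos\theta$;

(ii) $\nu$ is an inner normal at $\bar x$.

\noindent Then $F$ has an outer prederivative $H$ at $\bar x$ which is a
Lipschitz fan and satisfies
$$
  H^{+1}(C)=\{v:\ \langle\nu,v\rangle\ge|v|\sin2\theta\}.
$$
In particular, a point with an inner normal and with $\rho\ge1/\sqrt2$ is not
blind.
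\end{theorem}

\begin{proof}
Let $v$ be a unit vector in the displayed cone. Its angle $\phi$ with $\nu$ is
at most $\pi/2-2\theta$. Put
$D_\kappa=\{\xi\in\Uball:\ \langle\xi,\nu\rangle\ge\kappa\}$. For
$\xi\in D_{\cos\theta}$,
$$
  \langle\xi,v\rangle\ge\cos\theta\cos\phi-\sin\theta\sin\phi\ge\sin\theta,
$$
whence $|\xi-v\sin\theta|\le\cos\theta$. For $0<\kappa<\cos\theta$, Remark
\ref{rem:balls}(i) and hypothesis (ii) give $\Xi(\bar x)\subseteq D_\kappa$. By
compactness,
$$
  \max_{\xi\in D_\kappa}(|\xi-v\sin\theta|-\kappa)^+\longrightarrow0
  \quad\hbox{as }\kappa\uparrow\cos\theta.
$$
The constants $L$ stay bounded, so Remark \ref{rem:balls}(ii) shows that
$v\sin\theta\in K(F;\bar x)$. It remains to apply Proposition \ref{pro:best}.
\end{proof}

\begin{example}[The angle is optimal]\label{ex:angle}
Let $0<\vartheta<\theta\le\pi/4$, and take $b<1$ and $\kappa$ with
$b\cos\vartheta>\kappa>\cos\theta$. In $\R^2$, let $\nu_\pm$ be the rotations
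of $\nu=(0,1)$ by $\pm2\vartheta$. Let $w:\R\to\R^2$ be smooth and periodic,
with range $[\nu_-,\nu]\cup[\nu,\nu_+]$. Put
$$
  f_0(x)=b\max\{-1,\min\{x_2,1\}\},\qquad
  f_1^\delta(x)=b\big\langle w\big(\epsilon\log(|x|^2+\delta^2)\big),x\big\rangle.
$$
Uniformly in $\delta$, the gradient of $f_1^\delta$ is within $O(\epsilon)$ of
the range of $bw$. For small $\epsilon$, both functions are therefore
$1$-Lipschitz and satisfy \eqref{eq:point} on $\{|x_2|<1\}$, with $u$ a
rotation of $\nu$ by $\pm\vartheta$. Let $f_1$ be the uniform limit of
$f_1^\delta$ as $\delta\downarrow0$. Then
$\Dini f_1(0;v)\le b\min_\pm\langle\nu_\pm,v\rangle$. Proposition
\ref{pro:real} gives a mapping $F$ with $\Sol=\{x_2\ge0\}$ and
$\rho(F;0)>\cos\theta$, such that
$K(F;0)\subseteq\{v:\ \langle\nu,v\rangle\ge|v|\sin2\vartheta\}$.
\end{example}

If the boundary is regular and the point may be chosen, one can go below
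$1/\sqrt2=0.7071\ldots$

\begin{theorem}[Boundaries of class $C^1$]\label{thm:smooth}
Let $\bar x\in\bd\Sol$. Suppose that:

(i) $F$ has convex values and $\rho(F;\bar x)>7/10$;

(ii) near $\bar x$, the set $\Sol$ is one closed side of a $C^1$ hypersurface.

\noindent Then each neighbourhood of $\bar x$ contains a boundary point which
is not blind.
\end{theorem}

\begin{proof}
Flatten the boundary by a $C^1$ change of variables whose derivative at
$\bar x$ is an isometry. Near $\bar x$ it changes lengths by factors
arbitrarily close to $1$, and it transforms the cones $K$ by its derivative.
After scaling $F$, we may thus assume that locally
$\Sol=\{x:\ \langle\nu,x\rangle\ge0\}$, with $|\nu|=1$, and that the conclusion
of Lemma \ref{lem:cancel} holds with $L=1$ and $\kappa=7/10$. Put
$\sigma=\sqrt{1-\kappa^2}\in(0.714,0.7142)$. Let $U$ be a small open ball
around $\bar x$ in the hyperplane $\nu^\perp$.

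{\it Case 1: $\exc{F_C(q)}{F_C(p)}>\frac25|p-q|$ for some $p,q\in U$.}
The function $g=\exc{F_C(\cdot)}{F_C(p)}$ is $1$-Lipschitz, and $g|_U$ is not
$\frac25$-Lipschitz. By Rademacher's theorem, $g|_U$ has at some $x\in U$ a
gradient $-a$ with $\frac25<|a|\le1$. Let $\xi\in\Xi(x)$ and
$y\in\ball\xi\kappa$. Then $\langle\nu,y\rangle\ge0$, and \eqref{eq:balls}
gives $g(x+ry)\le g(x)+o(r)$ along a sequence $r\downarrow0$. Comparison with
$g(x+ry')$, for $y'\in\nu^\perp$, yields
$$
  0\le\inf_{y'\in\nu^\perp}\big(\langle a,y'\rangle+|y-y'|\big)
  =\langle\nu',y\rangle,\qquad \nu'=a+\sqrt{1-|a|^2}\,\nu.
$$
Hence $\langle\xi,\nu\rangle\ge\kappa$ and $\langle\xi,\nu'\rangle\ge\kappa$.
Since $|\nu+\nu'|^2\le4-|a|^2\le3.84$, the unit vector $v$ in the direction of
$\nu+\nu'$ satisfies $\langle\xi,v\rangle\ge1.4/\sqrt{3.84}>\sigma$. Thus
$|\xi-\sigma v|\le\kappa$ for all $\xi\in\Xi(x)$, and $v\in K(F;x)$ by Remark
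\ref{rem:balls}(ii).

{\it Case 2: $F_C(q)\subseteq F_C(p)+\frac25|p-q|\Uball$ for all $p,q\in U$.}
Let $r_k=10^{-k}r_0$, with $r_0$ small, and let $q_0=\bar x$. Write
recursively
$$
  z_k=z(q_k,r_k)=q_k+r_k(w_k+s_k\nu),\quad w_k\perp\nu,\qquad
  q_{k+1}=q_k+r_kw_k.
$$
As $\ball{z_k}{\kappa r_k}\subseteq\Sol$, we have $s_k\ge\kappa$ and
$|w_k|\le\sigma$. So $q_k\to p\in U$, with $|p-q_{k+1}|\le0.08\,r_k$.

Given a small $r>0$, choose $k$ with $1.5\,r_k\le r\le15\,r_k$. Put $l=r-r_k$
and $z=z(z_k,l)$. Then $F_C(z)+\kappa r\Uball\subseteq F_C(q_k)$, so
$\langle\nu,z\rangle\ge\kappa r$. In other words,
$\langle\nu,z-z_k\rangle\ge d:=\kappa r-s_kr_k>0$. It follows that
$$
  |z-q_{k+1}-\kappa r\nu|=|z-z_k-d\nu|\le\sqrt{l^2-d^2}
  \le\frac{l-\kappa d}\sigma\le\sigma l+(s_k-\kappa)r_k.
$$
Since $s_k+\frac25|w_k|\le\sqrt{1.16}<1.078$, we obtain
\begin{align*}
  |z-p-\kappa r\nu|+\tfrac25|p-q_k|
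  &\le\sigma r+(1.078+\tfrac75\cdot0.08-\sigma-\kappa)r_k\\
  &\le\sigma r-0.224\,r_k\le\kappa r.
\end{align*}
Therefore
$$
  F(p+\kappa r\nu)+\tfrac25|p-q_k|\Uball\subseteq F_C(q_k)
  \subseteq F_C(p)+\tfrac25|p-q_k|\Uball.
$$
As $F_C(p)$ is closed and convex, the ball can be cancelled. Hence
$\nu\in K(F;p)$.
\end{proof}

\section{Failure of tangential approximation below the threshold}\label{Sect4}

The main result shows that the constant $1/\sqrt2$ in Theorem \ref{thm:above}
cannot be lowered, even if one asks only for a single direction at a single
boundary point.

\begin{theorem}[A totally blind boundary]\label{thm:main}
Let $n,m\ge2$, $\inte C\ne\varnothing$ and $0<\kappa<1/\sqrt2$. There is a
Lipschitz mapping $F:\R^n\rightrightarrows\R^m$ with compact convex values such
that $\Sol=D\times\R^{n-2}$, where $D\subseteq\R^2$ is compact with nonempty
interior, and at every $\bar x\in\bd\Sol$:

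(a) $\rho(F;\bar x)>\kappa$, and $F(\bar x)$ meets $\bd C$ in a single point
$\bar y$;

(b) $H^{+1}(C)\subseteq\{0\}$ for every outer prederivative $H$ of $F$ at
$\bar x$, and even for every localized one at $(\bar x,\bar y)$.
\end{theorem}

It will be deduced from a statement about functions in the plane.

\begin{theorem}[Joint increase without a nondecreasing direction]\label{thm:plane}
Let $0<\kappa<1/\sqrt2$. There are $c>0$ and finitely many bounded
$1$-Lipschitz functions $f_0,\dots,f_N$ on $\R^2$ with the following
properties. The set $\{f_0\ge0\}$ is compact with nonempty interior, the
functions increase jointly at rate $\kappa$ on an open set containing
$f_0^{-1}(0)$, and
$$
  \min_j\Dini f_j(p;v)\le-c|v|,\quad\forall p\in f_0^{-1}(0),\ \forall v\in\R^2.
$$
\end{theorem}

Directions will be eliminated one at a time. Each elimination leaves some of
the functions with large slopes along the zero curve of $f_0$, and these slopes
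obstruct the next elimination. They are removed by lengthening the curve.

\subsection{Regular systems}

Identify $\R^2$ with $\mathbb C$. As $\kappa<1/\sqrt2$, one can fix
$\vartheta\in(\pi/4,\pi/3)$ and $b<1$ with $b\cos\vartheta>\kappa$. This is the
only use of the threshold. Put
$$
  \mu=-\cos2\vartheta>0,\qquad c=b\mu/4,
$$
and fix $\epsilon>0$ with $6\epsilon<\min\{1-b,\ b\cos\vartheta-\kappa,\ c\}$.
Let $\Theta$ and $N=M$ be given by Remark \ref{rem:fold} for this $\epsilon$.

A tuple $(g_0,\dots,g_N)$ of plane vectors is {\it admissible} if
$\max_j|g_j|<1$ and $\min_j\langle g_j,u\rangle>\kappa$ for some $u\in\Usfer$.
Admissible tuples form an open set, invariant under rotations. For a unit
vector $\nu$, write $\nu_\pm=\ee^{\pm2\ii\vartheta}\nu$ and
$u_\pm=\ee^{\pm\ii\vartheta}\nu$. Testing with $u_\pm$ shows that, for either
sign,
\begin{equation}\label{eq:segment}
  \hbox{a tuple with all entries within $6\epsilon$ of $b[\nu,\nu_\pm]$ is
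  admissible.}
\end{equation}

Let $A=\{\frac12<|z|<\frac32\}$ and $f_*(z)=b\max\{1-|z|,-1\}$. A system
$f=(f_0,\dots,f_N)$ is called {\it regular} if:

\begin{itemize}
\item[(R1)] each $f_j$ is $1$-Lipschitz and equals $f_*$ outside $A$;
\item[(R2)] condition \eqref{eq:point} holds on $A$;
\item[(R3)] $\Gamma=f_0^{-1}(0)$ is a smooth Jordan curve, $f$ is smooth near
$\Gamma$, and $\nabla f=(\nabla f_j)_j$ is admissible on $\Gamma$.
\end{itemize}

The system $(f_*,\dots,f_*)$ is regular. Properties (R1) and (R2) survive any
modification on a compact subset of $A$ near which the new system is smooth
with admissible gradient.

For a regular system, $\Gamma\subseteq A$ and $f_0>0$ inside $\Gamma$. Let
$\gamma(s)$ be the counterclockwise arclength parameterization of $\Gamma$ and
let $\nu=\ii\gamma'$. Then $\nabla f_0=|\nabla f_0|\nu$ on $\Gamma$. Near
$\Gamma$ we use the coordinates $(s,y)$ given by $z=\gamma(s)+y\nu(s)$.

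\begin{lemma}[Changing normal derivatives]\label{lem:normal}
Let $f$ be regular and let $a_0,\dots,a_N$ be smooth real functions on
$\Gamma$. Suppose that $(\nabla f_j+ta_j\nu)_j$ is admissible on $\Gamma$ for
all $t\in[0,1]$. Then $f$ is a uniform limit of regular systems $\tilde f$ with
the same curve, on which $\nabla\tilde f_j=\nabla f_j+a_j\nu$.
\end{lemma}

\begin{proof}
By compactness, admissibility holds for $t\in[-\eta,1]$, for some $\eta>0$.
Take a smooth $\zeta$ with compact support, $\zeta(0)=0$, $\zeta'(0)=1$ and
$-\eta\le\zeta'\le1$. Put $\tilde f_j=f_j+\delta a_j(s)\zeta(y/\delta)$. The
change takes place in a tube of width $O(\delta)$, where
$$
  \nabla\tilde f_j=\nabla f_j(\gamma(s))+\zeta'(y/\delta)a_j(s)\nu(s)+O(\delta).
$$
This tuple is admissible for small $\delta$. By admissibility,
$|\nabla f_0|+ta_0$ does not vanish for $t\in[-\eta,1]$, so it is positive.
Hence $\tilde f_0$ increases strictly with $y$ in the tube, and its zero set is
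still $\Gamma$.
\end{proof}

\begin{lemma}[Removing tangential slopes]\label{lem:reset}
Every regular system is a uniform limit of regular systems which satisfy, on
their own curves,
\begin{equation}\label{eq:reset}
  |\nabla f_j-b\nu|<\epsilon,\quad j=0,\dots,N.
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be regular. Consider the operations
\begin{equation}\label{eq:oper}
  (g_j)_j\longmapsto\big(w(g_0+t(g_j-g_0))\big)_j,\qquad
  w\in\mathbb C,\ |w|=1,\ t\in[0,1].
\end{equation}
They preserve admissibility, by convexity. The images of the tuples
$\nabla f(p)$, $p\in\Gamma$, form a compact set $\mathcal M$ which is invariant
under \eqref{eq:oper}. Take $d>0$ such that all tuples within $d$ of
$\mathcal M$, in the maximum norm, are admissible.

We describe a step which applies to any regular system whose gradient on its
curve lies in $\mathcal M$. For small $\beta>0$, put
$$
  J=\frac1{2\pi}\int_0^{2\pi}\cos(\beta\cos\tau)\,d\tau<1,\qquad
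  \omega(s)=\int_0^s\big(J^{-1}\ee^{\ii\beta\cos\tau}-1\big)\,d\tau.
$$
Then $\omega$ is $2\pi$-periodic and $\|\omega\|_{C^1}=O(\beta)$. Fix a smooth
$\zeta$ supported in $(-1,1)$, with $\zeta(0)=1$. For a large integer multiple
$\lambda$ of $2\pi/{\rm length}(\Gamma)$, define
$$
  \Psi(z)=z+\lambda^{-1}\zeta(\lambda y)\,\omega(\lambda s)\,\gamma'(s)
$$
in the tube $|y|<1/\lambda$, and $\Psi(z)=z$ elsewhere. In what follows, the
constants in $O(\beta)$ are absolute, provided $\lambda$ is large enough in
terms of $\beta$ and of the current system. We fix $\beta$, depending only on
$d$, so small that all these terms are less than $\min\{d,1/2\}$.

Since $D\Psi=I+O(\beta)$, the map $\Psi$ is a diffeomorphism of the plane, and
it maps the tube onto itself. Put $\hat f=f\circ\Psi^{-1}$. In the tube,
$(\nabla\hat f)\circ\Psi=\nabla f+O(\beta)$ is within $O(\beta)$ of
$\mathcal M$. So $\hat f$ is regular, with curve $\hat\gamma=\Psi\circ\gamma$.
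Moreover,
$$
  \hat\gamma'(s)=J^{-1}\ee^{\ii\beta\cos\lambda s}\gamma'(s)
  +\lambda^{-1}\omega(\lambda s)\gamma''(s)=\frac{w(s)}{t(s)}\gamma'(s),
$$
where $|w|=1$, $0<t\le\sqrt J$ and $|w-1|+|t-1|=O(\beta)$.

Let $g^*(s)\in\mathcal M$ be the image of $\nabla f(\gamma(s))$ under
\eqref{eq:oper}, with these $w(s)$ and $t(s)$. Since
$\nabla f_0\perp\gamma'$, both $g_j^*(s)$ and $\nabla\hat f_j(\hat\gamma(s))$
have the component $t\langle\nabla f_j,\gamma'\rangle$ along the new unit
tangent $w\gamma'$. They differ by $O(\beta)$, so the segment joining the two
tuples is admissible. Lemma \ref{lem:normal} now gives a regular system whose
gradient at $\hat\gamma(s)$ is exactly $g^*(s)$.

This step is arbitrarily small in the uniform norm and keeps the gradient on
the curve in $\mathcal M$. It multiplies the maximum of
$|\nabla f_j-\nabla f_0|$, over the curve and over $j$, by at most
$\sqrt J<1$. It can be repeated with the same $\beta$.

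Choose $\eta\in(0,\epsilon)$ such that $b$ and all the numbers $|g_0|$,
$g\in\mathcal M$, lie in $[\kappa+\eta,1-\eta]$. After finitely many steps,
$|\nabla f_j-\nabla f_0|<\eta$ on the curve. Finally, apply Lemma
\ref{lem:normal} with $a_j=b-|\nabla f_0|$ for all $j$. Its hypothesis holds
with $u=\nu$, and its conclusion gives \eqref{eq:reset}.
\end{proof}

\subsection{Elimination of one direction}

The next function has a V-shaped groove. When it is added to
$b\langle\nu,\cdot\rangle$, the sum takes a negative value at $\nu$, although
from every point one can still climb along $u_+$ or $u_-$.

\begin{lemma}[The groove]\label{lem:groove}
Let $\nu=(0,1)$. There is a Lipschitz function $\Phi$ with compact support in
$\{x_2\ge\epsilon\}$ such that:

(a) $|b\nu+\nabla\Phi|\le b+\epsilon$ almost everywhere;

(b) at each $x$, $\Dini\Phi(x;u)\ge-\epsilon$ for some $u\in\{u_+,u_-\}$;

(c) $\Phi(\nu)\le-b-4c+2\epsilon$.
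\end{lemma}

\begin{proof}
Put $\ell(x)=b\big(|x_1|\sin2\vartheta-(1+\mu)(x_2-\epsilon)\big)$ and
$d=-\ell(\nu)=b(1+\mu)(1-\epsilon)<2$. Take a smooth $\chi:\R^2\to[0,1]$ with
compact support, $\chi(\nu)=1$ and $|\nabla\chi|\le\epsilon/2$. Let
$$
  \Phi=\chi\cdot\max\{-d,\min\{\ell,0\}\}.
$$
Off the vertical axis, $b\nu+\nabla\ell$ equals $b\nu_+$ or $b\nu_-$. So
$b\nu+\nabla\Phi$ is almost everywhere within $\epsilon$ of one of the segments
$b[\nu,\nu_\pm]$, which gives (a). If $x_1\ge0$, then $\ell$ is constant on the
ray from $x$ with direction $(\sin\vartheta,\cos\vartheta)$. The case $x_1\le0$
is symmetric, and (b) follows. Finally, $\Phi(\nu)=-d$ gives (c).
\end{proof}

\begin{lemma}\label{lem:kill}
Let $v\in\Usfer$ and $k\ge1$. Every regular system is a uniform limit of
regular systems such that
\begin{equation}\label{eq:kill}
  \forall p\in f_0^{-1}(0)\ \ \exists j\ \ \exists t\in(0,1/k):\quad
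  f_j(p+tv)<f_j(p)-ct.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:reset}, we may start from a system satisfying
\eqref{eq:reset}. The map $\nu:\Gamma\to\Usfer$ is smooth and onto. By Sard's
theorem there is $v'\in\Usfer$, with $|v'-v|<c$, such that the nonempty set
$P=\{p\in\Gamma:\ \nu(p)=\pm v'\}$ is finite.

Call $p\in\Gamma$ {\it covered} if $f_j(p+tv')<f_j(p)-2ct$ for some $j$ and
some $t\in(0,1/k)$. As the functions are $1$-Lipschitz, it suffices to cover
all of $\Gamma$. Covered points form an open subset of $\Gamma$, and a compact
set of covered points stays covered under uniformly small changes of $f$. The
function $f_0$ will not be changed.

{\it Step 1: the points of $P$.} If $\nu(p)=-v'$, then $p$ is already covered,
with $j=0$. If $\nu(p)=v'$, use Cartesian coordinates in which $p=0$ and
$v'=(0,1)$, and add $\delta\Phi(\cdot/\delta)$ to $f_1$. For small $\delta$,
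the added term is supported in a disc around $p$, contained in $A$, where $f$
is smooth and $|\nabla f_j-bv'|<2\epsilon$. The discs for different points $p$
can be taken disjoint. The support misses $\Gamma$, because $\Gamma$ is tangent
to the horizontal axis. By Lemma \ref{lem:groove}(a) and (b), the new system is
regular. By (c), it satisfies
$$
  f_1(p+\delta v')-f_1(p)\le\delta(b+2\epsilon)+\delta\Phi(v')<-2c\delta.
$$
So $P$ has an open neighbourhood $V$ in $\Gamma$ whose closure is covered.
Moreover, \eqref{eq:reset} still holds.

{\it Step 2: the remaining arcs.} On each arc of $\Gamma\setminus P$ one has
$v'=\ee^{\ii\phi}\nu$, where $\phi$ stays in $(-\pi,0)$ or in $(0,\pi)$. Put
$\nu^*=\nu_+$ in the first case and $\nu^*=\nu_-$ in the second. Then
\begin{equation}\label{eq:angles}
  \min\{\langle\nu,v'\rangle,\langle\nu^*,v'\rangle\}
  =\min\{\cos\phi,\cos(2\vartheta+|\phi|)\}\le-\mu.
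\end{equation}
Indeed, either $|\phi|\ge2\vartheta$, or
$2\vartheta\le2\vartheta+|\phi|\le4\vartheta\le2\pi-2\vartheta$.

Along each arc, $\nu^*-\nu$ has constant coordinates in the frame
$(\gamma',\nu)$. Taking a linear function of $(s,y)$ near each arc, we obtain a
smooth $\psi$ near $\Gamma\setminus P$ with $\nabla\psi=b(\nu^*-\nu)$ on
$\Gamma\setminus P$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ and
equal to $1$ near $\Gamma\setminus V$. Choose its support to be a compact
subset of $A$ near which $f$ and $\psi$ are smooth and
$$
  |\nabla f_j-b\nu(s)|<2\epsilon,\qquad
  |\nabla\psi-b(\nu^*(s)-\nu(s))|<\epsilon.
$$
Put $\tilde f_0=f_0$ and
$$
  \tilde f_j=f_j+\lambda^{-1}\chi\,\Theta(\lambda\psi+j/N),\quad j=1,\dots,N.
$$
Then $\nabla\tilde f_j=\nabla f_j+\chi\Theta'\nabla\psi+O(1/\lambda)$, with
$\chi\Theta'\in[-\epsilon,1]$. For large $\lambda$, at each point of the
support of $\chi$ all the gradients are within $6\epsilon$ of
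$b[\nu(s),\nu^*(s)]$. By \eqref{eq:segment}, $\tilde f$ is regular. Also, the
closure of $V$ stays covered.

Let $p\in\Gamma\setminus V$. For some $j\ge1$ we have
$\Theta'(\lambda\psi(p)+j/N)=1$, and then
$|\nabla\tilde f_j(p)-b\nu^*|<\epsilon$. By \eqref{eq:reset} and
\eqref{eq:angles}, either $\tilde f_0$ or $\tilde f_j$ has derivative at most
$-b\mu+\epsilon<-2c$ at $p$ in the direction $v'$. So $p$ is covered too.
\end{proof}

\subsection{The counterexamples}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Let $X$ be the closure of the set of regular systems in the uniform norm. It is
a nonempty complete metric space. Its elements satisfy (R1) and, by Remark
\ref{rem:joint}, increase jointly at rate $\kappa$ on $A$. By (R1), they are
bounded, $f_0^{-1}(0)\subseteq A$, and $\{f_0\ge0\}$ is compact with nonempty
interior.

Let $O(v,k)$ consist of those $f\in X$ which satisfy \eqref{eq:kill}. It is
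dense by Lemma \ref{lem:kill}. It is also open. Indeed, if $f^i\to f$ and
\eqref{eq:kill} fails for $f^i$ at $p_i$, then it fails for $f$ at any cluster
point of $(p_i)$. By Baire's theorem, some $f$ belongs to $O(v,k)$ for all $k$
and all $v$ in a countable dense subset of $\Usfer$. As there are finitely many
indices $j$, we get $\min_j\Dini f_j(p;v)\le-c$ for these $v$ and all
$p\in f_0^{-1}(0)$. The left side is Lipschitz and positively homogeneous in
$v$, so the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:plane} with a rate $\kappa_1\in(\kappa,1/\sqrt2)$, and
regard the $f_j$ as functions on $\R^n$ depending only on $(x_1,x_2)$. Adjoin
the functions $f_0\pm\eta x_l$, $l=3,\dots,n$, and divide the whole family by
$1+\eta$. The resulting functions are $1$-Lipschitz and increase jointly on
$A\times\R^{n-2}$ at rate $\kappa_1/(1+\eta)$. This exceeds $\kappa$ for small
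$\eta>0$.

At any zero of $f_0$ and for any $v\ne0$, one of these functions has a negative
lower Dini derivative. It is one of the original functions if
$(v_1,v_2)\ne0$, and an adjoined one otherwise. Since
$\bd\{f_0\ge0\}\subseteq f_0^{-1}(0)$, Proposition \ref{pro:real} gives the
required mapping.
\end{proof}

For $\kappa\ge7/10$, Theorem \ref{thm:smooth} shows that the solution set of
any mapping as in Theorem \ref{thm:main} is nowhere one side of a $C^1$
hypersurface. If a null set of exceptions is allowed, however, the grooves
alone suffice.

\begin{theorem}[An almost blind half-space]\label{thm:flat}
Let $n,m\ge2$, $\inte C\ne\varnothing$ and $0<\kappa<1/\sqrt2$. There is a
Lipschitz mapping $F:\R^n\rightrightarrows\R^m$ with compact convex values and
$\Sol=\{x_2\ge0\}$ such that assertion (a) of Theorem \ref{thm:main} holds at
every boundary point, and assertion (b) at almost every one.
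\end{theorem}

\begin{proof}
Use the constants of this section for a rate $\kappa_1\in(\kappa,1/\sqrt2)$.
Take an integer $q\ge2$ such that $\Phi$ is supported in
$\{|x_1|<q/2,\ \epsilon\le x_2<\epsilon q\}$. Put
$f_0(x)=b\max\{-1,\min\{x_2,1\}\}$ and
$$
  f_1(x)=f_0(x)+\sum_{k\ge1}\sum_{l\in\mathbb Z}
  q^{-k}\Phi(q^kx_1-lq,\ q^kx_2).
$$
The terms have disjoint supports in $\{0<x_2<1\}$. Apply Lemma
\ref{lem:groove} to the sums over finitely many $k$, and then Remark
\ref{rem:joint}. This shows that $f_0,f_1$ are $1$-Lipschitz and increase
jointly at rate $\kappa_1$ on $\{|x_2|<1\}$. Moreover, $f_1=0$ where $x_2=0$,
and $f_1\le-3cq^{-k}$ where $(x_1,x_2)=(lq^{1-k},q^{-k})$.

For almost every $p$ with $p_2=0$, the sequence $(q^kp_1)$ is dense modulo $1$,
by Borel's theorem on normal numbers. Fix such a $p$ and a vector $v$ with
$v_2=1$. For infinitely many $k$ there is $l$ with
$|p_1+q^{-k}v_1-lq^{1-k}|\le cq^{-k}$. Then $f_1(p+q^{-k}v)\le-2cq^{-k}$, so
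$\Dini f_1(p;v)<0$.

Directions with $v_2<0$ are excluded by $f_0$. Nonzero directions with $v_2=0$
are excluded by adjoining $f_0\pm\eta x_l$ for $l\ne2$. Now divide by $1+\eta$
and apply Proposition \ref{pro:real}, as before.
\end{proof}

\section{Applications to constrained optimization}\label{Sect5}

Consider the minimization of a differentiable $\varphi:\R^n\to\R$ subject to
$F(x)\subseteq C$. Under the hypotheses of \eqref{eq:inner},
\cite[Proposition 4.1]{Uder18b} asserts that a local solution $\bar x$
satisfies
\begin{equation}\label{eq:noc}
  0\in\nabla\varphi(\bar x)+[H^{+1}(C)]^\ominus
\end{equation}
for every outer prederivative $H$ of $F$ at $\bar x$. The least one may ask of
such a condition is that it distinguish a minimizer from a maximizer when the
gradient does not vanish.

\begin{corollary}[Threshold for the optimality condition]
(a) Let $\bar x$ be a local solution with $\nabla\varphi(\bar x)\ne0$ and
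$\rho(F;\bar x)\ge1/\sqrt2$. Then there is an outer prederivative $H$, which is
a Lipschitz fan, such that \eqref{eq:noc} holds for $\varphi$ and fails for
$-\varphi$.

(b) Let $n,m\ge2$, $\inte C\ne\varnothing$ and $0<\kappa<1/\sqrt2$. There is a
constraint whose feasible region has a nonempty boundary, with $\rho>\kappa$ on
it, such that \eqref{eq:noc} holds at every boundary point, for every $\varphi$
and every outer prederivative. Yet at each of these points the contingent cone
has nonempty interior.
\end{corollary}

\begin{proof}
(a) The vector $\nabla\varphi(\bar x)/|\nabla\varphi(\bar x)|$ is an inner
normal. By Theorem \ref{thm:above} with $\theta=\pi/4$, the ray it spans equals
$H^{+1}(C)$ for a suitable $H$.

(b) For the mapping of Theorem \ref{thm:main}, $[H^{+1}(C)]^\ominus=\R^n$ at
every boundary point. The last assertion follows from Remark
\ref{rem:balls}(i).
\end{proof}

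The loss of information in (b) is due to the prederivative, which has to
account for all points of $F(x)$ near the contact point, including those that
stay inside $C$. The error bound of \cite[Theorem 3.1]{Uder18b} remains valid
in these examples. Descriptions of the contingent cone through the excess
$\exc{F(\cdot)}C$ are therefore not affected.

One constant is left undetermined. For convex-valued mappings, consider the
supremum of the ratios which allow a $C^1$ piece of boundary to be entirely
blind. It is positive by Example \ref{ex:intro} and at most $7/10$ by Theorem
\ref{thm:smooth}. Its exact value is not known to us.

\begin{thebibliography}{99}

\bibitem{AlbMar16} G. Alberti and A. Marchese, {\it On the differentiability of
Lipschitz functions with respect to measures in the Euclidean space}, Geom.
Funct. Anal. {\bf 26} (2016), 1--66.

\bibitem{CoDeSz12} S. Conti, C. De Lellis and L. Sz\'ekelyhidi Jr.,
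{\it $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings}, in:
Nonlinear Partial Differential Equations, Abel Symp. 7, Springer, 2012,
83--116.

\bibitem{DymMal20} M. Dymond and O. Maleva, {\it A dichotomy of sets via
typical differentiability}, arXiv:1909.03487.

\bibitem{DymMal25} M. Dymond and O. Maleva, {\it Extreme non-differentiability
of typical Lipschitz mappings}, arXiv:2504.04117.

\bibitem{Ioff81} A. D. Ioffe, {\it Nonsmooth analysis: differential calculus of
nondifferentiable mappings}, Trans. Amer. Math. Soc. {\bf 266} (1981), 1--56.

\bibitem{Kuip55} N. H. Kuiper, {\it On $C^1$-isometric imbeddings I}, Indag.
Math. {\bf 17} (1955), 545--556.

\bibitem{MalPre19} O. Maleva and D. Preiss, {\it Cone unrectifiable sets and
non-differentiability of Lipschitz functions}, arXiv:1709.04233.

\bibitem{Nash54} J. Nash, {\it $C^1$ isometric imbeddings}, Ann. of Math.
{\bf 60} (1954), 383--396.

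\bibitem{Pang11} C. H. J. Pang, {\it Generalized differentiation with
positively homogeneous maps: applications in set-valued analysis and metric
regularity}, Math. Oper. Res. {\bf 36} (2011), 377--397; arXiv:0907.5439.

\bibitem{Uder18a} A. Uderzo, {\it On some generalized equations with metrically
$C$-increasing mappings: solvability and error bounds with applications to
optimization}, arXiv:1804.09577.

\bibitem{Uder18b} A. Uderzo, {\it On finite-dimensional set-inclusive
constraint systems: local analysis and related optimality conditions},
arXiv:1811.09490.

\bibitem{Uder19} A. Uderzo, {\it Solution analysis for a class of set-inclusive
generalized equations: a convex analysis approach}, arXiv:1904.05296.

\bibitem{Uder20} A. Uderzo, {\it On differential properties of multifunctions
defined implicitly by set-valued inclusions}, arXiv:2006.12142.

\end{thebibliography}

\end{document}
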